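\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for the Gradient and Accelerated Gradient Descent
Methods with a Growing Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first order methods for the chaos coefficients of the minimiser of a strongly convex function with an uncertain parameter. McMeel and Parpas showed that gradient descent and accelerated gradient descent, run with Monte Carlo gradients and a growing basis, converge linearly to a neighbourhood of the solution. We give short, self-contained proofs of both theorems, with their stated constants. Progress is measured against the true solution throughout, and orthogonality turns the truncation into one additive term in a classical one-step inequality. No fixed-level convergence theorem or matrix inequality is needed, and enlarging the basis leaves the Lyapunov function unchanged. The argument also gives stronger bounds. For truncation error $\eps$ and condition number $\kappa$, the truncation part of the radius is of the optimal order $\sqrt{\kappa}\,\eps$ for both methods, and the sample size needed for acceleration falls by a factor of order $\kappa$.
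\end{abstract}

\section{Introduction}
Let $\theta\in\Theta\subset\R^d$ be an uncertain parameter with law $\pi$. We are interested in the problem
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in L^2_\pi}\int_\Theta f(x(\theta),\theta)\,\pi(d\theta),
\qquad f(x,\theta)=\int F(x,\theta,v)\,\nu(\theta,dv),
\end{equation}
where $f(\cdot,\theta)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and only samples of $\nabla F$ are available. Write $\kappa=L/\mu$. McMeel and Parpas \cite{MP} expand $x^*=\sum_{i\ge0}u^*_iB_i$ in an orthonormal basis and, at iteration $k$, apply a gradient or accelerated gradient step to the first $m_k$ coefficients. The level $m_k$ grows during the run. What complicates the analysis is that the minimiser $u^*_m$ at level $m$ can be far from the truncation of $u^*$, as the next example shows.

\begin{example}\label{ex:step}
Let $\pi$ be uniform on $[0,1]$, let $B_0=1$, and put $a=1/(\kappa+1)$. Take $F=f$, with $f(x,\theta)=\frac L2(x-1)^2$ for $\theta\le a$ and $f(x,\theta)=\frac\mu2x^2$ otherwise. Then $x^*$ is the indicator of $[0,a]$. Its truncation to one basis function is the constant $a$, which has error $\eps=\sqrt{a(1-a)}=\sqrt\kappa/(\kappa+1)$. Since $aL=(1-a)\mu$, however, the constant that minimises the objective is $\frac12$, and its distance from $x^*$ is $\frac12\ge\frac12\sqrt\kappa\,\eps$.
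\end{example}

The proofs in \cite{MP} follow these level optima: they establish convergence to $u^*_m$ for fixed $m$, and then pay for moving the target at every iteration. We show that the target can be kept at $u^*$.

\subsection{Our Contributions}
We reprove the main results of \cite{MP}, namely Theorem 4.3 for gradient descent and Theorem 5.4 for the accelerated method. They appear below as Corollaries \ref{cor:GD} and \ref{cor:AGD}.
\begin{itemize}
\item \emph{One Lyapunov function for all levels.} The iterates are orthogonal to the discarded part of $u^*$. By Pythagoras' theorem, truncation then adds a single term to the usual one-step inequalities (Theorem \ref{thm:GD} and Lemma \ref{lem:step}). Level optima enter only at the very end, because the statement of \cite[Theorem 5.4]{MP} refers to them.
\item \emph{A smaller neighbourhood.} The truncation part of the radius becomes $O(\sqrt\kappa\,\eps)$. With step sizes of order $1/L$, the theorems of \cite{MP} give $O(\kappa^{3/2}\eps)$ for gradient descent and $O(\kappa\eps)$ for the accelerated method. Example \ref{ex:step} shows that our order is optimal.
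\item \emph{Weaker hypotheses for acceleration.} At step size $1/L$, the number of samples per iteration scales as $\sqrt\kappa$ in place of $\kappa^{3/2}$, and the restriction $\kappa\ge4$ disappears (Theorem \ref{thm:AGD}).
\end{itemize}
The only results we quote are the textbook inequalities \eqref{eq:quad} and \eqref{eq:coco}, and the accelerated method does not need the second.

\subsection{Previous Work}
Cr\'epey, Fort, Gobet and Stazhynski \cite{CFGS} compute chaos coefficients by stochastic approximation in increasing dimension. They also compare the iterates with $u^*$, but use decreasing step sizes and obtain asymptotic results. Dong, Grigas and Gupta \cite{DGG} prove linear convergence to a neighbourhood for a fixed basis. Growing bases also appear in online regression \cite{ZS,CHLZ}.

The energy we use for the accelerated method is classical. It goes back to Nesterov's estimate sequences \cite{Nes}, and is treated as a Lyapunov function in \cite{WRJ,BG}. In a fixed space, its decay is shown under additive noise in \cite{AFGO19} and \cite[Proposition 3.2]{LO}, and multiplicative noise is treated in \cite{GSW}. Our Lemma \ref{lem:step} is this known calculation, arranged around a linear model of the objective in the manner of Tseng \cite{Tseng}, with one new line \eqref{eq:model} for the truncation. Controlling the variance by the suboptimality is also an established idea; see \cite{DGG} and, for accelerated methods, \cite{IJLL}. These results assume an unbiased gradient in a fixed space, whereas a truncated gradient is biased as an estimate of the full one.

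The closest work is \cite{MP}, which contains the only earlier proofs of the two theorems that we know of. For the accelerated method, the proof there has three stages.
\begin{enumerate}
\item Co-coercivity is used to locate $u^*_m$ and bound the gradient there, and the noise bound is recentred at $u^*_m$ (their Lemma 3.1 and Corollaries 3.2 and 3.4).
\item At a fixed level, an augmented Lyapunov function is shown to contract (their Theorem 5.1 and Appendix C). This relies on a $3\times3$ matrix inequality from \cite{AFGO19} and a lemma from \cite{AFGO20}.
\item A change-of-level estimate is applied after every step (their Lemma 5.3).
\end{enumerate}
Here these stages are replaced by Lemma \ref{lem:step} and the one-line bound \eqref{eq:grad}. To recover the wording of their theorem we then use Young's inequality, much as their Lemma 5.3 does, but only at the first and last iterates.

\subsection{Outline}
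Section \ref{sec:prelim} fixes the assumptions, and Section \ref{sec:algo} describes the methods and bounds their noise. Sections \ref{sec:GD} and \ref{sec:AGD}, which are independent of each other, treat gradient descent and the accelerated method. Section \ref{sec:conclusion} closes with a remaining question.

\section{Preliminaries}\label{sec:prelim}
Our assumptions are those of \cite{MP}. For $\pi$-almost every $\theta$, the function $f(\cdot,\theta):\R^n\to\R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. For some, and hence every, $x\in L^2_\pi(\Theta;\R^n)$, the function $f(x(\cdot),\cdot)$ is integrable and $\nabla f(x(\cdot),\cdot)$ is square integrable. There are constants $V\ge0$ and $V_G\ge1$ such that, for $v\sim\nu(\theta,\cdot)$,
\begin{equation}\label{eq:moment}
\E\,\nabla F(x,\theta,v)=\nabla f(x,\theta),\qquad
\E\,|\nabla F(x,\theta,v)|^2\le V+V_G|\nabla f(x,\theta)|^2,
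\end{equation}
where $|\cdot|$ is the Euclidean norm. The real orthonormal basis $(B_i)_{i\ge0}$ of $L^2_\pi$ satisfies $Q_m=\sup_\theta\sum_{i<m}B_i(\theta)^2<\infty$ for each $m$.

We identify $x=\sum_iu_iB_i$ with its sequence of coefficients $u\in l^2$, where $u_i\in\R^n$. This is an isometry, and we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product. The \emph{level $m$ subspace} $l^2_m$ consists of the sequences with $u_i=0$ for $i\ge m$, and $P_m$ is the orthogonal projection onto it. The solution $x^*$ has coefficients $u^*$, and its \emph{remainder} is $R_m=u^*-P_mu^*$.

Let $J(u)\ge0$ be the objective in \eqref{eq:problem} minus its minimum value. Its gradient $\nabla J(u)$ is the coefficient sequence of $\nabla f(x(\cdot),\cdot)$. This gradient is $L$-Lipschitz, and $J(u^*)=0$, $\nabla J(u^*)=0$. For all $u,z\in l^2$,
\begin{gather}
\frac\mu2\|z-u\|^2\le J(z)-J(u)-\langle\nabla J(u),z-u\rangle\le\frac L2\|z-u\|^2,\label{eq:quad}\\
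(\mu+L)\langle\nabla J(u)-\nabla J(z),u-z\rangle\ge\mu L\|u-z\|^2+\|\nabla J(u)-\nabla J(z)\|^2.\label{eq:coco}
\end{gather}
Indeed, both hold on $\R^n$ for $f(\cdot,\theta)$ \cite[Definition 2.1.2, Theorems 2.1.5 and 2.1.12]{Nes}, and we integrate over $\theta$. Applying \eqref{eq:quad} with base point $u^*$, and then with $z=u-\nabla J(u)/L$, gives
\begin{equation}\label{eq:basic}
\frac\mu2\|u-u^*\|^2\le J(u)\le\frac L2\|u-u^*\|^2,\qquad\|\nabla J(u)\|^2\le2LJ(u).
\end{equation}

\section{Algorithm Formulation}\label{sec:algo}
Fix levels $m_1\le m_2\le\cdots$ and a starting point $u^0=u^1\in l^2_{m_1}$. Both methods of \cite{MP} take the form
\begin{equation}\label{eq:method}
y^k=(1+\beta)u^k-\beta u^{k-1},\qquad u^{k+1}=y^k-\alpha G_k,
\end{equation}
where $G_k\in l^2_{m_k}$ estimates $P_{m_k}\nabla J(y^k)$. Gradient descent has $\beta=0$, and its step size is written $\gamma$ in place of $\alpha$. The accelerated method has $\beta=(1-\sqrt{\alpha\mu})/(1+\sqrt{\alpha\mu})$. Since the subspaces are nested, $u^k$, $y^k$ and $u^{k+1}$ all lie in $l^2_{m_k}$.

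To form $G_k$, draw fresh independent samples $\theta_1,\dots,\theta_{M_k}$ from $\pi$ and then, independently for each $j$, i.i.d.\ samples $v_{j,1},\dots,v_{j,T_j}$ from $\nu(\theta_j,\cdot)$. The sample sizes may depend on $k$, and are fixed in advance. If $x$ is the function with coefficients $y^k$, set
\[
H_j=\frac1{T_j}\sum_{p=1}^{T_j}\nabla F(x(\theta_j),\theta_j,v_{j,p}),\qquad
Z_j=\bigl(B_i(\theta_j)H_j\bigr)_{i<m_k},\qquad
G_k=\frac1{M_k}\sum_{j=1}^{M_k}Z_j.
\]
We write $\E_k$ for expectation conditional on the samples of the first $k-1$ iterations, and put $e_k=G_k-P_{m_k}\nabla J(y^k)$ and $\eps_k=\|R_{m_k}\|$.

\subsection{Error Analysis of the Gradient Estimate}
Let $\bar T_k$ be the harmonic mean of $T_1,\dots,T_{M_k}$, and define
\[
\hat V_k=\frac V{\bar T_k},\qquad\hat V_{G,k}=1+\frac{V_G-1}{\bar T_k},\qquad
s_k=\frac{Q_{m_k}\hat V_k}{M_k},\qquad b_k=\frac{Q_{m_k}\hat V_{G,k}}{M_k}.
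\]
The next bound is \cite[Theorem 3.3]{MP}, which builds on \cite{CFGS}. We include a direct proof.

\begin{lemma}\label{lem:noise}
We have $\E_ke_k=0$ and $\E_k\|e_k\|^2\le b_k\|\nabla J(y^k)\|^2+s_k$.
\end{lemma}
\begin{proof}
Given the past, the $Z_j$ are independent with mean $P_{m_k}\nabla J(y^k)$, and $\|Z_j\|^2\le Q_{m_k}|H_j|^2$. Hence $\E_ke_k=0$ and $\E_k\|e_k\|^2\le Q_{m_k}M_k^{-2}\sum_j\E_k|H_j|^2$. Given also $\theta_j$, the average $H_j$ has mean $h=\nabla f(x(\theta_j),\theta_j)$ and, by \eqref{eq:moment}, variance at most $(V+(V_G-1)|h|^2)/T_j$. As $\E_k|h|^2=\|\nabla J(y^k)\|^2$, this gives
\[
\E_k|H_j|^2\le\Bigl(1+\frac{V_G-1}{T_j}\Bigr)\|\nabla J(y^k)\|^2+\frac V{T_j},
\]
and we sum over $j$.
\end{proof}
In particular, all iterates have finite second moments, by induction on $k$.

\section{Gradient Descent}\label{sec:GD}
In this section $\beta=0$, the step size is $\gamma>0$, and $\rho=1-\frac{2\gamma\mu L}{\mu+L}$. Note that $\rho\in[0,1)$ when $\gamma\le\frac2{\mu+L}$. Up to noise, a truncated step is a full gradient step followed by a projection, and the projection adds at most $\eps_k^2$ to the squared error.

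\begin{theorem}\label{thm:GD}
If $\gamma(1+b_k)\le\frac2{\mu+L}$, then
\begin{equation}\label{eq:GDstep}
\E_k\|u^{k+1}-u^*\|^2\le\rho\|u^k-u^*\|^2+\eps_k^2+\gamma^2s_k.
\end{equation}
\end{theorem}
\begin{proof}
Put $\delta=u^k-u^*$ and $h=\nabla J(u^k)$. Since $P_{m_k}u^k=u^k$,
\[
u^{k+1}-u^*=P_{m_k}(\delta-\gamma h)-R_{m_k}-\gamma e_k.
\]
The first two terms are orthogonal and the third has conditional mean zero. Using Lemma \ref{lem:noise}, and then \eqref{eq:coco} with $z=u^*$, we find
\begin{align*}
\E_k\|u^{k+1}-u^*\|^2&\le\|\delta-\gamma h\|^2+\eps_k^2+\gamma^2\bigl(b_k\|h\|^2+s_k\bigr)\\
&\le\rho\|\delta\|^2+\gamma\Bigl(\gamma(1+b_k)-\frac2{\mu+L}\Bigr)\|h\|^2+\eps_k^2+\gamma^2s_k.
\end{align*}
The coefficient of $\|h\|^2$ is non-positive by hypothesis.
\end{proof}

\begin{corollary}[{\cite[Theorem 4.3]{MP}}]\label{cor:GD}
Let $0<\gamma<\frac2{\mu+L}$, and assume that
\[
M_k\ge\frac{2\gamma Q_{m_k}\hat V_{G,k}}{2/(\mu+L)-\gamma}\qquad\text{and}\qquad\eps_k\le\eps\qquad\text{for all }k\ge K.
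\]
Put $\bar\sigma=\sup_{k\ge K}\gamma\sqrt{s_k}$ and $c_R=(1+\rho^{1/2})\sqrt{\kappa+1}+L\sqrt{2\gamma/(\mu+L)}$. Then $\bar\sigma^2\le V\gamma/(\mu+L)$, and for every $N\ge0$,
\[
\E\|u^{K+N}-u^*\|\le\rho^{N/2}\,\E\|u^K-u^*\|+\frac{c_R\eps+\bar\sigma}{1-\rho^{1/2}}.
\]
\end{corollary}
\begin{proof}
The condition on $M_k$ says that $\gamma(1+2b_k)\le\frac2{\mu+L}$, so \eqref{eq:GDstep} holds for $k\ge K$. By Jensen's inequality, $\E_k\|u^{k+1}-u^*\|\le\rho^{1/2}\|u^k-u^*\|+\eps+\bar\sigma$. Taking expectations and iterating proves the bound, even with $1$ in place of $c_R>1$. Finally, $s_k\le Vb_k$ and $\gamma b_k\le\frac1{\mu+L}$ give $\gamma^2s_k\le V\gamma/(\mu+L)$.
\end{proof}

If we iterate \eqref{eq:GDstep} before taking square roots, we obtain instead
\begin{equation}\label{eq:GDsharp}
\E\|u^{K+N}-u^*\|^2\le\rho^N\,\E\|u^K-u^*\|^2+\frac{\eps^2+\bar\sigma^2}{1-\rho}.
\end{equation}
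For $\gamma=\frac1{\mu+L}$ we have $(1-\rho)^{-1}\le2\kappa$, so truncation contributes at most $\sqrt{2\kappa}\,\eps$ to the radius.

\section{Accelerated Gradient}\label{sec:AGD}
In this section $0<\alpha\le1/L$, $t=\sqrt{\alpha\mu}\in(0,1]$ and $\beta=\frac{1-t}{1+t}$. Define the extrapolated point and the energy
\[
w^k=u^{k-1}+\frac{u^k-u^{k-1}}t,\qquad\mathcal E_k=J(u^k)+\frac\mu2\|w^k-u^*\|^2.
\]
Neither definition involves the level. The method \eqref{eq:method} becomes
\begin{equation}\label{eq:coupling}
y^k-u^k=t(w^k-y^k),\qquad w^{k+1}=(1-t)w^k+ty^k-\frac\alpha tG_k.
\end{equation}
The first identity follows from $(1+t)y^k=2u^k-(1-t)u^{k-1}=u^k+tw^k$. Substituting it into $w^{k+1}=y^k+\frac{1-t}t(y^k-u^k)-\frac\alpha tG_k$ gives the second.

\begin{lemma}\label{lem:step}
For every $k\ge1$,
\[
\E_k\mathcal E_{k+1}\le(1-t)\mathcal E_k+tL\eps_k^2+\alpha\,\E_k\|e_k\|^2.
\]
\end{lemma}
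\begin{proof}
Drop the index from $u^k,w^k,y^k$, and write $P=P_{m_k}$ and $g=P\nabla J(y)=\E_kG_k$. Since $Py=y$, the linear model of $J$ built from $g$ is
\[
\ell(z)=J(y)+\langle g,z-y\rangle=J(y)+\langle\nabla J(y),Pz-y\rangle.
\]
As $Pu=u$, convexity gives $\ell(u)\le J(u)$. At $u^*$, Pythagoras' theorem gives $\|y-u^*\|^2=\|y-Pu^*\|^2+\eps_k^2$, so by \eqref{eq:quad} and \eqref{eq:basic},
\begin{equation}\label{eq:model}
\ell(u^*)+\frac\mu2\|y-u^*\|^2\le J(Pu^*)+\frac\mu2\eps_k^2\le L\eps_k^2.
\end{equation}

The rest is the classical calculation. Let $\bar w=(1-t)w+ty$. From the upper bound in \eqref{eq:quad} with $\alpha L\le1$, and from \eqref{eq:coupling} with $t^2=\alpha\mu$,
\begin{align*}
\E_kJ(u^{k+1})&\le J(y)-\alpha\|g\|^2+\frac\alpha2\E_k\|G_k\|^2,\\
\frac\mu2\E_k\|w^{k+1}-u^*\|^2&=\frac\mu2\|\bar w-u^*\|^2+t\langle g,u^*-\bar w\rangle+\frac\alpha2\E_k\|G_k\|^2.
\end{align*}
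We add these lines, noting that $\E_k\|G_k\|^2-\|g\|^2=\E_k\|e_k\|^2$ and that, by \eqref{eq:coupling}, $t(u^*-\bar w)=(1-t)(u-y)+t(u^*-y)$. Bounding $\|\bar w-u^*\|^2$ by convexity, we get
\[
\E_k\mathcal E_{k+1}\le(1-t)\Bigl[\ell(u)+\frac\mu2\|w-u^*\|^2\Bigr]+t\Bigl[\ell(u^*)+\frac\mu2\|y-u^*\|^2\Bigr]+\alpha\,\E_k\|e_k\|^2.
\]
The first bracket is at most $\mathcal E_k$, and the second is at most $L\eps_k^2$ by \eqref{eq:model}.
\end{proof}

\subsection{Linear Convergence}
It remains to absorb the noise, and the energy already controls it.

\begin{theorem}\label{thm:AGD}
Assume that $108\,\alpha Lb_k\le t$ and $\eps_k\le\eps$ for all $k\ge K$. Put $q=1-5t/6$ and $\bar s=\sup_{k\ge K}s_k$. Then for every $N\ge0$,
\begin{equation}\label{eq:main}
\frac\mu2\E\|u^{K+N}-u^*\|^2\le\E\,\mathcal E_{K+N}\le q^N\,\E\,\mathcal E_K+\frac65\Bigl(L\eps^2+\frac{\alpha\bar s}t\Bigr).
\end{equation}
\end{theorem}
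\begin{proof}
By \eqref{eq:basic} and the definition of $\mathcal E_k$, both $u^k$ and $w^k$ lie within $r=\sqrt{2\mathcal E_k/\mu}$ of $u^*$. This proves the first inequality. By \eqref{eq:coupling}, $y^k$ lies on the segment between these two points, so also
\begin{equation}\label{eq:ball}
\frac\mu2\|y^k-u^*\|^2\le\mathcal E_k.
\end{equation}
Hence $\|y^k-u^k\|=t\|w^k-y^k\|\le2tr$. Using \eqref{eq:basic} and $t^2\le\mu/L$,
\begin{equation}\label{eq:grad}
\|\nabla J(y^k)\|\le\|\nabla J(u^k)\|+2Ltr\le3\sqrt{2L\mathcal E_k}.
\end{equation}
For $k\ge K$, Lemma \ref{lem:noise} now gives $\alpha\E_k\|e_k\|^2\le18\alpha Lb_k\mathcal E_k+\alpha s_k\le\frac t6\mathcal E_k+\alpha s_k$, and Lemma \ref{lem:step} becomes
\[
\E_k\mathcal E_{k+1}\le q\,\mathcal E_k+tL\eps_k^2+\alpha s_k.
\]
Take expectations and iterate, using $\sum_{j\ge0}q^j=6/(5t)$.
\end{proof}

At $\alpha=1/L$ the hypothesis reads $M_k\ge108\sqrt\kappa\,\hat V_{G,k}Q_{m_k}$, whereas \cite{MP} requires $M_k\ge120\kappa^{3/2}\hat V_{G,k}Q_{m_k}$. Truncation contributes at most $\frac{12}5\kappa\eps^2$ to the mean squared error.

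The order $\kappa\eps^2$ cannot be lowered, here or in \eqref{eq:GDsharp}. In Example \ref{ex:step}, start either method at the constant $\frac12$. The gradient is affine, so $\E u^k$ stays at that constant for as long as $m_k=1$, which can be arbitrarily long. Throughout that time $\E\|u^k-u^*\|^2\ge\frac14\ge\frac14\kappa\eps^2$, by Jensen's inequality.

\subsection{The Level-Dependent Form}
Theorem 5.4 of \cite{MP} is phrased in terms of the minimiser $u^*_m$ of $J$ over $l^2_m$ and a constant $\bar C_G\ge\sup_{k\ge K}2L^2b_k$. With $\xi^k=(u^k,u^{k-1})$ and $\xi^*_m=(u^*_m,u^*_m)$, its Lyapunov function is
\[
V^{(m)}(\xi^k)=J(u^k)-J(u^*_m)+(\xi^k-\xi^*_m)^T\bigl[(p_\alpha p_\alpha^T+2\alpha\bar C_G\,cc^T)\otimes I\bigr](\xi^k-\xi^*_m),
\]
where $p_\alpha=\sqrt{\mu/2}\,(1/t,\,1-1/t)^T$ and $c=(1+\beta,\,-\beta)^T$. In our variables, $\Phi_k=V^{(m_k)}(\xi^k)$ is therefore
\[
\Phi_k=J(u^k)-J(u^*_{m_k})+\frac\mu2\|w^k-u^*_{m_k}\|^2+2\alpha\bar C_G\|y^k-u^*_{m_k}\|^2.
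\]

\begin{corollary}[{\cite[Theorem 5.4]{MP}}]\label{cor:AGD}
Assume that $\alpha\le\min\{1/L,\ \mu^3/(60\bar C_G)^2\}$ and that $\eps_k\le\eps$ for all $k\ge K$. Put $\rho_a=1-t/3$, $\bar s=\sup_{k\ge K}s_k$ and
\[
\tilde D=\frac{3(L+\mu)}{1-\rho_a^{1/2}}+\frac L2+2\alpha\rho_a^{-1/2}\bar C_G.
\]
Then for every $N\ge0$,
\begin{align}
\E\,\Phi_{K+N}&\le\rho_a^{N/2}\,\E\,\Phi_K+\frac{\tilde D\eps^2+2\alpha\rho_a^{-1/2}\bar s}{1-\rho_a^{1/2}},\label{eq:MP1}\\
\E\|u^{K+N}-u^*\|^2&\le\frac4\mu\,\E\,\Phi_{K+N}+2(\kappa+1)\eps^2.\label{eq:MP2}
\end{align}
\end{corollary}
\begin{proof}
The step size condition gives $\alpha\bar C_G\le\mu t/60$. Hence $120\kappa\,\alpha Lb_k\le t$ for $k\ge K$, and Theorem \ref{thm:AGD} applies.

Fix $k\ge K$, and write $z=u^*_{m_k}$ and $\eta=L\eps^2/2$. As in C\'ea's lemma \cite{Cea}, the minimality of $z$ and \eqref{eq:basic} give
\begin{equation}\label{eq:cea}
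\frac\mu2\|z-u^*\|^2\le J(z)\le J(P_{m_k}u^*)\le\eta.
\end{equation}
Since $\Phi_k\ge J(u^k)-J(z)\ge0$, we get $\frac\mu2\|u^k-u^*\|^2\le J(u^k)\le\Phi_k+\eta$, which implies \eqref{eq:MP2}.

For \eqref{eq:MP1}, we compare $\Phi_k$ with $\mathcal E_k$. By \eqref{eq:ball} and \eqref{eq:cea},
\begin{equation}\label{eq:extra}
\alpha\bar C_G\|y^k-z\|^2\le\frac{\mu t}{60}\cdot\frac4\mu(\mathcal E_k+\eta)=\frac t{15}(\mathcal E_k+\eta).
\end{equation}
Expanding $\|w^k-z\|^2$ about $u^*$,
\[
\Phi_k-\mathcal E_k=\Bigl[\frac\mu2\|z-u^*\|^2-J(z)\Bigr]-\mu\langle w^k-u^*,z-u^*\rangle+2\alpha\bar C_G\|y^k-z\|^2.
\]
In absolute value, the first term is at most $\eta$, the second is at most $2\sqrt{\mathcal E_k\eta}\le\frac t5\mathcal E_k+\frac5t\eta$, and the third is at most $\frac{2t}{15}(\mathcal E_k+\eta)$. As $t\le1$,
\begin{equation}\label{eq:compare}
|\Phi_k-\mathcal E_k|\le\frac t3\mathcal E_k+\Delta,\qquad\text{where }\Delta=\frac{4L\eps^2}t.
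\end{equation}

The case $N=0$ is trivial, so let $N\ge1$. Bernoulli's inequality gives $(1+t/3)q\le1-t/2\le\rho_a^{3/2}$, whence $(1+t/3)q^N\le\rho_a^{3N/2}\le\rho_a^{N/2+1}$. By \eqref{eq:compare} we have $\Phi_{K+N}\le(1+t/3)\mathcal E_{K+N}+\Delta$ and $\rho_a\mathcal E_K\le\Phi_K+\Delta$. Combining these with \eqref{eq:main},
\begin{align*}
\E\,\Phi_{K+N}&\le\rho_a^{N/2}(\E\,\Phi_K+\Delta)+\frac85\Bigl(L\eps^2+\frac{\alpha\bar s}t\Bigr)+\Delta\\
&\le\rho_a^{N/2}\,\E\,\Phi_K+\frac{10L\eps^2+2\alpha\bar s}t.
\end{align*}
Finally, $1-\rho_a^{1/2}\le t/3\le1/3$, so $\tilde D\ge9L$ and the last term of \eqref{eq:MP1} is at least $(27L\eps^2+6\alpha\bar s)/t$. This proves \eqref{eq:MP1}.
\end{proof}

\begin{remark}
The accelerated analysis in \cite{MP} uses the variance of the estimate only through the weaker bound
\[
\E_k\|e_k\|^2\le2b_k\|\nabla J(u^*_{m_k})\|^2+s_k+\bar C_G\|y^k-u^*_{m_k}\|^2.
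\]
Our proof of Corollary \ref{cor:AGD} also covers any unbiased $G_k\in l^2_{m_k}$ with this property. By \eqref{eq:basic} and \eqref{eq:cea} the first term is at most $\bar C_G\eps^2$, so \eqref{eq:extra} gives $\alpha\E_k\|e_k\|^2\le\frac t{15}\mathcal E_k+\frac t{20}L\eps^2+\alpha s_k$. Lemma \ref{lem:step} then yields \eqref{eq:main} with $\frac{21}{20}L\eps^2$ in place of $L\eps^2$. The final bound in the proof is unchanged, since $8+\frac85\cdot\frac{21}{20}<10$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Both convergence theorems of \cite{MP} follow from the standard Lyapunov functions centred at the true solution, with truncation entering through one use of Pythagoras' theorem. This also gives the optimal order for the truncation part of the neighbourhood. At level $m$, and with $V_G$ fixed, it lowers the guaranteed cost of the accelerated method from order $\kappa^2Q_m$ to order $\kappa Q_m$ gradient evaluations per constant-factor reduction of the transient term, which matches gradient descent. The experiments of \cite{MP} show acceleration with only $M_k=2Q_{m_k}$ samples. Neither analysis covers that regime, and it would be interesting to know which further properties of $f$ account for it.

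\end{document}
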